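\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Concavity of the Mahler volume at non-smooth bodies\\ and indecomposability of its local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in every dimension, a local minimizer of the Mahler volume is Minkowski indecomposable, and so is its polar body. For a local minimizer among symmetric bodies, every summand has a center of symmetry, and the summands span a space whose dimension is bounded in terms of the ambient dimension alone. No regularity is assumed. In the plane, these results reduce to the known classification of local minimizers.

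They follow from two concavity properties, which answer a question of Harrell, Henrot and Lamboley. The first holds at every convex body: the Mahler volume is quasi-concave with respect to the two-sided perturbations of the support function, when these act through a nonlinear shear of the polar body. The second is an estimate of the second derivative under additive perturbations, with constants depending only on the dimension. It holds at every body satisfying the first-order optimality condition, and this hypothesis cannot be dropped in dimension three or more.

\smallskip
\noindent{\it Keywords:} Mahler volume, shape optimization, Minkowski summands, shadow systems.
\end{abstract}

\section{Introduction and results}

A concave functional is expected to attain its local minima at extreme points. Harrell, Henrot and Lamboley \cite{HHL} showed that the Mahler volume is concave under localized perturbations of the support function, either on a $C^2$ part of the boundary with positive curvature, or at any planar body. They asked for a concavity property valid at non-smooth bodies in higher dimension. We give two such properties, and we deduce that the local minimizers do lie on extreme rays for Minkowski addition.

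\medskip
\noindent{\bf Notation:}
\medskip

Let $d\ge2$. A convex body is a compact convex subset of $\R^d$ with nonempty interior, and it is symmetric if $K=-K$. We regard the support function $h_K$ as a positively $1$-homogeneous function on $\R^d$. If $0$ is interior to $K$, then $K^\circ=\{h_K\le1\}$ is the polar body. The Mahler volume and its affine invariant version are
$$M(K)=|K|\,|K^\circ|,\qquad \PP(K)=\min_{z\in\operatorname{int}K}M(K-z).$$
The function $z\mapsto M(K-z)$ is strictly convex. Its minimum point is the Santal\'o point $s(K)$, which depends continuously on $K$. For symmetric bodies $\PP=M$.

A \emph{local minimizer} is a body that minimizes $\PP$ in a neighborhood for the Hausdorff distance. A \emph{symmetric local minimizer} is a symmetric body that does so among symmetric bodies.

A \emph{summand} of $K$ is a compact convex set $L$ such that $K=L+L'$ for some compact convex $L'$. A compact convex set $K$ is \emph{indecomposable} if all its summands have the form $\beta K+w$ with $\beta\ge0$ and $w\in\R^d$. The space of two-sided perturbations of $h_K$ is
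$$D(K)=\{f:\R^d\to\R\;:\; h_K+tf\text{ is a support function for all small }|t|\}.$$
It is the linear span of the support functions of the summands of $K$. We call the elements $\beta h_K+\langle w,\cdot\rangle$ \emph{trivial}. Thus $K$ is indecomposable exactly when $D(K)$ has only trivial elements. The letter $C$ denotes absolute constants.

\medskip
\noindent{\bf Global and local minimizers:}
\medskip

Mahler conjectured that simplices minimize $\PP$, and that cubes minimize it among symmetric bodies. In dimension $3$ the symmetric case was proved in \cite{IS} and the general case in \cite{CLXX}. Proofs in all dimensions have been announced in \cite{O1,O2}. These theorems identify the global minimizers only, and we do not use them.

Cubes, simplices and Hanner polytopes were shown to be local minimizers in their classes in \cite{NPRZ,KR,Kim}. In the plane, triangles and parallelograms are the only ones \cite{BMMR,HHL}. In higher dimension a local minimizer has no point of positive Gauss curvature \cite{St,RSW,HHL}, and in the nonsymmetric case it satisfies a covariance inequality of Klartag \cite{Kl}. Further restrictions are known for polytopes \cite{MR,CLXX,G}. Our main results apply to all convex bodies.

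\begin{theorem}\label{th:ns}
Let $K\subset\R^d$ be a local minimizer, translated so that $s(K)=0$. Then $K$ and $K^\circ$ are indecomposable.
\end{theorem}

The cube is decomposable, so the symmetric statement has to be different.

\begin{theorem}\label{th:s}
Let $K\subset\R^d$ be a symmetric local minimizer. Then:
\begin{enumerate}
\item[(i)] every summand of $K$ has a center of symmetry;
\item[(ii)] $\dim D(K)\le (Cd)^{d/2}$, and $K$ is the sum of at most $(Cd)^{d/2}$ symmetric indecomposable sets;
\item[(iii)] if a segment is a summand of $K$, then $K$ is a prism in the direction of this segment.
\end{enumerate}
The same holds for $K^\circ$.
\end{theorem}

The following consequence contains both theorems of \cite{HHL}, the planar classification of \cite{BMMR}, and a local counterpart of Reisner's theorem on zonoids \cite{R}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] A local minimizer which is planar, or is a simple or simplicial polytope, is a simplex.
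\item[(b)] A symmetric local minimizer which is a zonoid (for instance, which is planar) or a simple polytope is a parallelepiped.
\item[(c)] In both problems, the Gauss curvature of a local minimizer vanishes on every relatively open $C^2$ part of its boundary.
\end{enumerate}
\end{corollary}

\noindent{\bf The concavity properties:}
\medskip

In \cite{HHL}, an element $f\in D(K)$ acts by $h_K\mapsto h_K+f$. Our first property comes from another action: we fix a direction $\theta$ and define a new function $h^f$ by
$$h^f\big(y+f(y)\theta\big)=h_K(y).$$
For every $K$ and every small $f\in D(K)$ this is a support function. The polar bodies form shadow systems whose volume is affine in $f$. By a theorem of Meyer and Reisner \cite{MR}, which extends one of Campi and Gronchi \cite{CG}, their Mahler volume is then quasi-concave in $f$ (Theorem \ref{th:conc1}).

This deformation preserves symmetry when $f$ is odd. To treat even $f$, we return to the additive action. We show that the first-order optimality condition can replace the regularity and curvature assumptions in the second-order estimate of \cite{HHL}, and that the constants then depend only on $d$ (Theorem \ref{th:conc2}).

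For polytopes, Theorem \ref{th:ns} and Theorem \ref{th:s}(i) can be extracted from the shadow flows of Chen, Li, Xi and Xu \cite{CLXX}, once their admissible speeds are interpreted in terms of summands of the polar body. Their construction rests on the persistence of a finite face lattice, which Lemma \ref{lem:shear} replaces. Theorem \ref{th:s}(ii) and Theorem \ref{th:conc2} appear to be new even for polytopes. A related result is due to Kipp \cite{Kipp}, who studies decomposability together with shadow systems, and bounds the dimension of the cone of summands of $K^\circ$ when $K$ locally maximizes the isotropic constant. The principle that concavity leaves a minimizer with few two-sided perturbations comes from shape optimization \cite{LN,LNP}.

Section \ref{s:ns} contains the first concavity property and the proof of Theorem \ref{th:ns}. Section \ref{s:s} contains the second one and the remaining proofs.

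\section{The nonsymmetric case}\label{s:ns}

\subsection{A functional formulation of the deformation}

Fix a convex body $K$ with $0$ in its interior, and a unit vector $\theta$. Write $h=h_K$ and $R=\max_{x\in K}|x|$, so that $h$ is $R$-Lipschitz. Set
$$\U=\{f\in D(K)\;:\; h+2Rf\text{ and }h-2Rf\text{ are convex},\ \operatorname{Lip}f\le 1/2\}.$$
This set is convex and $\U=-\U$. Every element of $D(K)$ is a difference of support functions, hence Lipschitz, so all its small multiples belong to $\U$. For $f\in\U$ we put
$$T_f(y)=y+f(y)\theta,\qquad B^f=T_f(K^\circ).$$
The map $T_f$ is positively homogeneous. It sends each line parallel to $\theta$ onto itself, by an increasing map with slopes in $[1/2,3/2]$. In particular it is a bijection of $\R^d$.

\begin{lemma}\label{lem:shear}
For $f\in\U$, the set $B^f$ is a convex body with $0$ in its interior, its polar has support function $h^f=h\circ T_f^{-1}$, and
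\begin{equation}\label{eq:vol}
|B^f|=|K^\circ|+\int_{K^\circ}\partial_\theta f\,dy.
\end{equation}
\end{lemma}

\begin{proof}
The function
$$G(y,s)=h(y)+2R\,|s-f(y)|=\max\big\{(h-2Rf)(y)+2Rs,\ (h+2Rf)(y)-2Rs\big\}$$
is convex on $\R^d\times\R$. We claim that
\begin{equation}\label{eq:min}
h^f(z)=\min_{s\in\R}G(z-s\theta,s).
\end{equation}
Write $z=T_f(y)$ and $s=f(y)+r$, so that $z-s\theta=y-r\theta$. We have
$$h(y-r\theta)\ge h(y)-R|r|,\qquad |s-f(y-r\theta)|\ge |r|-|f(y)-f(y-r\theta)|\ge |r|/2 .$$
Hence $G(z-s\theta,s)\ge h(y)$, with equality for $r=0$. This proves \eqref{eq:min}.

As a partial minimum of a convex function, $h^f$ is convex. It is also positively homogeneous, and positive away from $0$. Since $B^f=\{h^f\le1\}$, the first two assertions follow. Formula \eqref{eq:vol} is obtained by integrating along the lines parallel to $\theta$.
\end{proof}

\subsection{Concavity of the functional}

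A \emph{shadow system} along $\theta$ is a family
$$B_t=\overline{\operatorname{conv}}\,\{y+tv(y)\theta: y\in X\},$$
where $X\subset\R^d$ and $v:X\to\R$ are bounded. We use the following result of Meyer and Reisner \cite[Theorem 1 and Proposition 7]{MR}.

\medskip
\noindent(MR) \emph{Let $(B_t)_{|t|\le1}$ be a shadow system of convex bodies along $\theta$. Then $t\mapsto|B_t|/\PP(B_t)$ is convex. If this function and $t\mapsto|B_t|$ are both affine, there is an affine function $\alpha:\R^d\to\R$ such that $B_t=\{y+t\alpha(y)\theta:y\in B_0\}$ for all $t$.}
\medskip

By a \emph{chord} of a body we mean a nonempty intersection with a line parallel to $\theta$. It may be a single point.

\begin{lemma}\label{lem:MR}
Let $(B_t)_{|t|\le1}$ be a shadow system of convex bodies along $\theta$, with $|B_t|$ affine in $t$. Assume that $\PP(B_1)\ge\PP(B_0)$ and $\PP(B_{-1})\ge\PP(B_0)$. Then there is an affine function $\alpha$ with the following property: if $y$ is the upper (lower) endpoint of a chord of $B_0$, then for small $|t|$ the point $y+t\alpha(y)\theta$ is the upper (lower) endpoint of a chord of $B_t$.
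\end{lemma}

\begin{proof}
The function $|B_t|/\PP(B_t)-|B_t|/\PP(B_0)$ is convex, vanishes at $t=0$, and is nonpositive at $t=\pm1$. It therefore vanishes identically, and the second part of (MR) applies. For small $|t|$ the map $y\mapsto y+t\alpha(y)\theta$ is increasing on each line parallel to $\theta$, so it sends endpoints to the corresponding endpoints.
\end{proof}

\begin{theorem}\label{th:conc1}
Let $K$ be any convex body with $0$ in its interior. On $\U$, the function $f\mapsto|B^f|$ is affine and the function $f\mapsto|B^f|/\PP(B^f)$ is convex. In particular $f\mapsto\PP(B^f)$ is quasi-concave. Moreover, if $f\in\U$ is not trivial, then
\begin{equation}\label{eq:strict}
\min\{\PP(B^{f}),\,\PP(B^{-f})\}<\PP(K^\circ).
\end{equation}
\end{theorem}

\begin{proof}
The volume is affine by \eqref{eq:vol}. Suppose that $g\pm f\in\U$. By Lemma \ref{lem:shear} the sets $B^{g+tf}$, $|t|\le1$, are convex bodies. They thus form a shadow system, with $X=B^g$ and $v=f\circ T_g^{-1}$, and the convexity follows from (MR). For $c>0$, the set $\{f:\PP(B^f)\ge c\}$ is a sublevel set of the convex function $|B^f|/\PP(B^f)-|B^f|/c$. This gives the quasi-concavity.

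Assume that \eqref{eq:strict} fails, and apply Lemma \ref{lem:MR} to $B_t=B^{tf}$. The map $T_{tf}$ also sends endpoints of chords to the corresponding endpoints. Hence $f=\alpha$ at all endpoints of chords of $K^\circ$, and in particular at all extreme points of $K^\circ$.

Let $y\in\partial K^\circ$, and write it as a convex combination $\sum\lambda_iy_i$ of extreme points. Then $h(y)=1=\sum\lambda_ih(y_i)$. The convexity of the two functions $h\pm2Rf$ now gives $f(y)=\sum\lambda_if(y_i)=\alpha(y)$. Writing $\alpha=\beta+\langle w,\cdot\rangle$, we obtain $f=\beta h+\langle w,\cdot\rangle$ on $\partial K^\circ$, and by homogeneity on $\R^d$. So $f$ is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{th:ns}}

\noindent{\bf $\bullet$ Step 1: $K^\circ$ is a local minimizer.}
We have $M\ge\PP$, with equality at $K$. So $K$ locally minimizes $M$ among bodies with $0$ in their interior. Polarity is a homeomorphism of this class and preserves $M$, hence $K^\circ$ locally minimizes $M$ too. Comparing $K^\circ$ with its translates gives $s(K^\circ)=0$. If $B$ is close to $K^\circ$, then so is $B-s(B)$, and
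$$\PP(B)=M(B-s(B))\ge M(K^\circ)=\PP(K^\circ).$$

\noindent{\bf $\bullet$ Step 2: Conclusion.}
Let $f\in D(K)$. For small $t>0$ we have $tf\in\U$, and $B^{\pm tf}\to K^\circ$ as $t\to0$. By Step 1, inequality \eqref{eq:strict} fails for $tf$ when $t$ is small. So $f$ is trivial, and $K$ is indecomposable. By Step 1 again, the same argument applies with $K^\circ$ in place of $K$.\qed

\section{The symmetric case}\label{s:s}

Symmetry is not assumed in Sections \ref{ss:form} and \ref{ss:conc}.

\subsection{A functional formulation of the optimality conditions}\label{ss:form}

Let $K$ be a convex body with $0$ in its interior, and let $h=h_K$. Denote by $S_K$ its surface area measure and by $\sigma$ the Lebesgue measure on $\Sph$. We use the two probability measures
$$d\mu=\frac{h\,dS_K}{d\,|K|},\qquad d\mu^*=\frac{h^{-d}\,d\sigma}{d\,|K^\circ|}.$$
Let $\nu(x)$ be the outer unit normal of $K$ at $x/\|x\|_K$, which is defined for almost every $x$. Then $\mu$ is the image under $\nu$ of the uniform probability measure on $K$.

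Mixed volumes $V$ extend multilinearly to differences of support functions \cite[Section 5.2]{Sc}. For such a difference $f$ we write $u=f/h$ and
$$\E(f)=(d-1)\left(\int u^2\,d\mu-\frac{V(f,f,h,\dots,h)}{|K|}\right).$$
This is the quadratic form of the Hilbert--Brunn--Minkowski operator. See \cite{KM,Mi} for smooth bodies, \cite{HI} for polytopes, and \cite{SvH} for a related form on general bodies.

For $f\in D(K)$ and small $|t|$, let $K_t$ be the body with support function $h+tf$. Its volume $V(h+tf,\dots,h+tf)$ is a polynomial in $t$, and $|K_t^\circ|=\frac1d\int(h+tf)^{-d}d\sigma$. So $J_f(t)=M(K_t)$ is smooth, and differentiation gives
\begin{equation}\label{eq:second}
\frac{J_f''(0)}{d\,M(K)}=(d-1)\int u^2d\mu-\E(f)+(d+1)\int u^2d\mu^*-2d\int u\,d\mu\int u\,d\mu^*.
\end{equation}

We call $K$ \emph{stationary} if the right derivative of $M(K+tL)$ at $t=0$ is nonnegative for every nonempty compact convex set $L$. This means that
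\begin{equation}\label{eq:stat}
\int\frac{h_L}{h}\,d\mu\ \ge\ \int\frac{h_L}{h}\,d\mu^*\qquad\text{for all }L.
\end{equation}
A local minimizer with $s(K)=0$ is stationary. So is a symmetric local minimizer: it satisfies \eqref{eq:stat} for symmetric $L$, and since $h$, $\mu$ and $\mu^*$ are even, neither side changes when $L$ is replaced by $(L-L)/2$.

The difficulty in \eqref{eq:second} is the term $\int u^2d\mu^*$, because $\mu$ and $\mu^*$ may be mutually singular. Stationarity controls it.

\begin{lemma}\label{lem:stat}
If $K$ is stationary, then $K^\circ$ has its centroid at $0$, and for all $f\in D(K)$,
$$\int u\,d\mu^*=\int u\,d\mu,\qquad \int u^2d\mu^*\le\int u^2d\mu .$$
\end{lemma}

\begin{proof}
When $L$ is a point, the left side of \eqref{eq:stat} vanishes. Hence $\int y\,h(y)^{-d-1}d\sigma(y)=0$, which is the assertion on the centroid.

After scaling $f$, both $h+f$ and $h-f$ are support functions. Inserting them in \eqref{eq:stat} gives the equality of the means. Let $m=\max|u|$ and $c=m^2+2m$. Then
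$$\frac{f^2}{h}+ch=\max_{|s|\le m}\big(2sf+(c-s^2)h\big).$$
Each function on the right is a support function, since $c-s^2\ge2|s|$. So the left side is a support function too, and inserting it in \eqref{eq:stat} gives the inequality.
\end{proof}

\subsection{Concavity of the functional}\label{ss:conc}

For $\xi\in K$ and $0<\tau<1$, consider the open set
$$W(\xi,\tau)=\{y\in\Sph:\ \langle\xi,y\rangle>(1-\tau)h(y)\}.$$
For fixed $\tau$ these sets cover the sphere. Part (a) below is therefore a non-smooth version of the concavity under localized perturbations proved in \cite{HHL}.

\begin{theorem}\label{th:conc2}
Let $K$ be a stationary convex body. For all $f\in D(K)$,
\begin{equation}\label{eq:garding}
\frac{J_f''(0)}{d\,M(K)}\le 2d\operatorname{Var}_\mu(u)-\E(f),
\end{equation}
with equality if $K$ is the unit ball. Moreover $J_f''(0)<0$ for every nonzero $f\in D(K)$ that satisfies one of the following conditions:
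\begin{enumerate}
\item[(a)] the support of $f|_{\Sph}$ lies in some $W(\xi,\tau)$ with $\tau<\frac{d-1}{2d}$;
\item[(b)] $f$ belongs to a certain subspace $D_0(K)\subset D(K)$, of codimension at most $(Cd)^{d/2}$.
\end{enumerate}
\end{theorem}

The proof needs two lower bounds for $\E$. We establish them for smooth bodies, with constants that do not involve the curvature, and pass to the limit.

Suppose first that $K$ is $C^\infty$ with positive curvature and that $f$ is smooth on $\Sph$. Let $A=h''+h\,\mathrm{Id}$, where $h''$ is the Hessian on the sphere. The cofactor matrix $(c_{ij})$ of $A$ is divergence free, and
$$V(f,f,h,\dots,h)=\frac1{d(d-1)}\int f\sum_{i,j} c_{ij}(f_{ij}+f\delta_{ij})\,d\sigma .$$
For $f=hu$, the integrand equals $(d-1)hu^2\det A+u\sum c_{ij}(h^2u_i)_j$. Integration by parts gives
\begin{equation}\label{eq:dir}
\E(f)=\int|\nabla u|_g^2\,d\mu,\qquad\text{where } g=A/h .
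\end{equation}
The Riemannian metric $g$ is the centro-affine metric of $K$, see \cite{Mi}.

Now let $K$ be arbitrary and let $f$ be a difference of support functions. Average $f$ and $h$ over rotations, against a smooth approximate identity on $SO(d)$ with shrinking supports, and add $|\cdot|/j$ to the $j$-th average of $h$. We obtain smooth functions $f_j\to f$, and smooth bodies $K_j\to K$ with positive curvature. Averaging is linear and preserves support functions, so the continuity of mixed volumes gives $\E_{K_j}(f_j)\to\E_K(f)$. With the obvious notation, $u_j\to u$ uniformly, $\mu_j\to\mu$ weakly, and $\nu_j\to\nu$ at every point where $\|\cdot\|_K$ is differentiable. Any neighborhood of the support of $f|_{\Sph}$ contains that of $f_j|_{\Sph}$ for large $j$.

In the next two lemmas, $K$ is any convex body with $0$ in its interior, and $f$ is a difference of support functions.

\begin{lemma}\label{lem:cap}
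If the support of $f|_{\Sph}$ lies in $W(\xi,\tau)$, then $\E(f)\ge\frac{d-1}{\tau}\int u^2d\mu$.
\end{lemma}

\begin{proof}
Put $a=\langle\xi,\cdot\rangle/h$ and $b=a-1+\tau$. The function $b$ has a positive lower bound near the support of $u$. Mixed volumes are translation invariant, so they vanish when one argument is linear. In the smooth case, the polarized form of \eqref{eq:dir} therefore gives
$$\int\langle\nabla a,\nabla v\rangle_g\,d\mu=(d-1)\int av\,d\mu\qquad\text{for all smooth }v.$$
Take $v=u^2/b$. Since $|\nabla u|_g^2-\langle\nabla a,\nabla v\rangle_g=|\nabla u-(u/b)\nabla a|_g^2\ge0$, we get
$$\E(f)\ge(d-1)\int\frac ab\,u^2\,d\mu .$$
This inequality passes to the limit along $(K_j,f_j)$. On the support of $u$ we have $1-\tau<a\le1$, and so $a/b\ge1/\tau$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $0<\eps\le1/d$, and let $P$ be a polytope with $K\subset P\subset(1+\eps)K$. Let $\Gamma_1,\dots,\Gamma_N$ be the cones with apex $0$ spanned by the facets of $P$. Then
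\begin{equation}\label{eq:cells}
\sum_{i=1}^N\ \min_{c\in\R}\ \frac1{|K|}\int_{K\cap\Gamma_i}\big(u(\nu(x))-c\big)^2dx\ \le\ e\,\eps\,\E(f).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the smooth case. Let $F$ be a facet of $P$. For $z$ in the affine hull of $F$, put
$$\varphi(z)=\|z\|_K,\qquad U(z)=u(\nu(z)).$$
Then $D^2\varphi>0$, and $1\le\varphi\le1+\eps$ on $F$. We use $z$ as a chart on the sphere through $\nu$. Integration along rays shows that, in this chart, $\mu$ is a constant multiple of $\varphi^{-d}dz$.

To compute $g$ in the chart, consider the points
$$x=\frac z{\varphi(z)}=\nabla h(\nu),\qquad y=(\nabla\|\cdot\|_K)(z)=\frac{\nu}{h(\nu)}.$$
They satisfy $\langle dx,y\rangle=\langle x,dy\rangle=0$. Differentiating their expressions in $\nu$ gives $\langle dx,dy\rangle=A/h$. Differentiating their expressions in $z$ gives $\langle dx,dy\rangle=D^2\varphi/\varphi$. Hence
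$$|\nabla u|_g^2=\varphi\,q,\qquad\text{where } q=\langle(D^2\varphi)^{-1}\nabla U,\nabla U\rangle .$$

The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}, in its usual form on a convex domain, states that for smooth $\Phi$ with $D^2\Phi>0$,
$$\min_c\int_F(U-c)^2e^{-\Phi}dz\le\int_F\langle(D^2\Phi)^{-1}\nabla U,\nabla U\rangle\, e^{-\Phi}dz .$$
We apply it with $\Phi=\varphi/\eps$. Since $d\eps\le1$, the function $s\mapsto s/\eps-d\log s$ is increasing on $[1,1+\eps]$, and it increases there by less than $1$. So the ratio of the weights $\varphi^{-d}$ and $e^{-\Phi}$ varies on $F$ by a factor at most $e$. Therefore
$$\min_c\int_F(U-c)^2\varphi^{-d}dz\le e\eps\int_Fq\,\varphi^{-d}dz\le e\eps\int_F\varphi\,q\,\varphi^{-d}dz .$$
We restore the constant factor in $\mu$, sum over the facets, and use \eqref{eq:dir}. This gives \eqref{eq:cells}.

In the general case, we apply this argument to $(K_j,f_j)$ with the same polytope $P$. Now $1-o(1)\le\varphi_j\le1+\eps+o(1)$ on each facet, so \eqref{eq:cells} holds with the constant $e\eps+o(1)$. The $i$-th minimum is attained at the mean of $u_j\circ\nu_j$ over $K_j\cap\Gamma_i$, and it converges by dominated convergence.
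\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conc2}]
Inequality \eqref{eq:garding} follows from \eqref{eq:second} and Lemma \ref{lem:stat}. For the unit ball $\mu=\mu^*$, and it is an equality.

Let $f\ne0$. Since $\mu^*$ has full support, Lemma \ref{lem:stat} gives $\int u^2d\mu\ge\int u^2d\mu^*>0$. It is thus enough to show that $\E(f)\ge\lambda\int u^2d\mu$ for some $\lambda>2d$. In case (a), this is Lemma \ref{lem:cap}.

For (b) we use a theorem of Nasz\'odi, Nazarov and Ryabogin \cite{NNR}: if a convex body $B\subset\R^d$ has centroid $0$ and $0<\delta<1/2$, there is a polytope $Q$ with at most $C^d\delta^{-(d-1)/2}$ vertices such that $(1-\delta)B\subset Q\subset B$. By Lemma \ref{lem:stat} it applies to $B=K^\circ$. We take $\delta=1/(6d+1)$. Then $P=Q^\circ$ has $N\le(Cd)^{d/2}$ facets, and $K\subset P\subset(1+\frac1{6d})K$. Define
$$D_0(K)=\Big\{f\in D(K):\ \int_{K\cap\Gamma_i}u(\nu(x))\,dx=0\ \text{ for } i=1,\dots,N\Big\}.$$
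On this subspace the left side of \eqref{eq:cells} equals $\int u^2d\mu$. So we may take $\lambda=6d/e>2d$.
\end{proof}

\begin{remark}
The planar estimate of \cite{HHL} needs no optimality condition. For $d\ge3$, both (a) and (b) fail without stationarity, even close to the ball.

Indeed, let $P$ be a simple polytope close to the unit ball. Its normal cones are small, so we can arrange that a given open subset of the sphere contains the unit normals at $N$ vertices, with $N$ as large as we like. Choose a unit vector $y_i$ interior to the normal cone of the $i$-th of these vertices, and cut the vertex off at depth $\delta$ in the direction $y_i$. The normal fan of the resulting simple polytope $K$ does not depend on the small number $\delta$. Let $f$ be linear on each cone of this fan, with $f(y_i)=a_i$ and $f=0$ on the other rays. Then $f\in D(K)$, and
$$|K_t|=|P|-\sum_i c_i(\delta-ta_i)^d$$
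with constants $c_i>0$. Since $d\ge3$, the first two derivatives of $|K_t|$ at $t=0$ tend to $0$ with $\delta$. Hence
$$J_f''(0)\longrightarrow(d+1)\,|P|\int f^2h_P^{-d-2}\,d\sigma,$$
which is a positive definite form in $(a_1,\dots,a_N)$.
\end{remark}

\subsection{Proof of Theorem \ref{th:s}}

Polarity preserves symmetric local minimizers, so it suffices to consider $K$. The space $D(K)$ is the direct sum of its even and odd parts.

\medskip
\noindent{\bf $\bullet$ Step 1: Odd perturbations.}
Let $f\in D(K)$ be odd. Then $T_{tf}$ is odd, so the bodies $B^{\pm tf}$ of Section \ref{s:ns} are symmetric. Since $K^\circ$ is a symmetric local minimizer, \eqref{eq:strict} fails for $tf$ when $t$ is small. Thus $f$ is trivial, and being odd, it is linear.

If $L$ is a summand of $K$, so is $-L$. The odd function $h_L-h_{-L}\in D(K)$ is then linear, which means that $L$ is a translate of $-L$. This proves (i).

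\medskip
\noindent{\bf $\bullet$ Step 2: Even perturbations.}
If $f\in D(K)$ is even, the bodies $K_t$ are symmetric, and so $J_f''(0)\ge0$. As $K$ is stationary, Theorem \ref{th:conc2}(b) shows that the even part of $D(K)$ meets $D_0(K)$ only at $0$. Its dimension $m$ is therefore at most $(Cd)^{d/2}$. By Step 1, $\dim D(K)=m+d$.

The convex functions in the even part of $D(K)$ form a closed convex cone. They are nonnegative, so this cone contains no line. By Carath\'eodory's theorem, $h_K$ is a sum of at most $m$ functions $h_L$ that span extreme rays of the cone. Each such $L$ is a symmetric summand of $K$. Suppose that $L=L_1+L_2$. By (i), after opposite translations, $L_1$ and $L_2$ are symmetric. Their support functions then belong to the cone, so they are multiples of $h_L$. Hence $L$ is indecomposable, which proves (ii).

\medskip
\noindent{\bf $\bullet$ Step 3: Segments.}
Let $K=L+[-a\theta,a\theta]$ with $a>0$ and $|\theta|=1$. For small $\eta>0$, consider the symmetric bodies
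$$B_t=L+(a+\eta t)[-\theta,\theta],\qquad |t|\le1 .$$
They are obtained by moving the upper endpoints of the chords of $K$ with speed $\eta$, and the lower endpoints with speed $-\eta$. This is a shadow system with affine volume. By Lemma \ref{lem:MR}, some affine function equals $\eta$ at all upper endpoints and $-\eta$ at all lower endpoints. Thus all the chords join the same two parallel hyperplanes, and $K$ is a prism in the direction $\theta$.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
The only indecomposable convex bodies in the plane are the triangles \cite[Section 3.2]{Sc}. If $K$ is a polytope, $D(K)$ consists of the functions that are linear on each cone of its normal fan. When $K$ is simple, their values at the facet normals are arbitrary. So a simple indecomposable polytope has $d+1$ facets. Together with Theorem \ref{th:ns}, applied to $K$ and to $K^\circ$, this gives (a).

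For a simple symmetric polytope with $2k$ facets, the odd part of $D(K)$ has dimension $k$. Step 1 gives $k=d$, so $K$ is a parallelepiped.

Next let $h_K=\int|\langle\cdot,v\rangle|\,d\rho(v)$, where $\rho$ is an even measure on $\Sph$. For every bounded even measurable $\psi$, the function $\int|\langle\cdot,v\rangle|\psi(v)\,d\rho(v)$ belongs to $D(K)$, and it determines $\psi\rho$ \cite[Section 3.5]{Sc}. By Theorem \ref{th:s}(ii), $\rho$ has finite support. So $K=\sum_i[-v_i,v_i]$ with pairwise nonparallel $v_i$, each of which is parallel to an edge of $K$. By Theorem \ref{th:s}(iii), the edges that are not parallel to $v_i$ are parallel to a hyperplane transversal to $v_i$. Hence the $v_i$ are linearly independent, and (b) follows.

Finally, suppose that the Gauss curvature is positive somewhere on a $C^2$ part of $\partial K$. Then $h_K$ is $C^2$, with $h_K''+h_K\mathrm{Id}>0$, on some open subset of $\Sph$ \cite[Lemma 2.1]{HHL}. Every smooth function with compact support in that subset extends to an element of $D(K)$. So $D(K)$ is infinite-dimensional, contrary to Theorem \ref{th:ns} or Theorem \ref{th:s}(ii).
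\end{proof}

\begin{remark}
We do not expect the bound in Theorem \ref{th:s}(ii) to be sharp. We conjecture that a symmetric local minimizer is a \emph{direct} sum of indecomposable sets. This would give $\dim D(K)\le2d$, with equality for the cube. We have not proved it, because our estimates do not determine the sign of $J_f''(0)$ on the remaining finite-dimensional space of even perturbations.
\end{remark}

\end{document}
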